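# Exponentially Safe Opponent Exploitation and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

"Risk What You've Won" (RWYW) pays for opponent exploitation out of realized winnings, and almost surely avoids losing at a linear rate. We determine how far this guarantee can be strengthened on the exponential scale, in finite two-player zero-sum games with perfect recall and observed payoffs. Our main theorem gives a one-round condition that is necessary and sufficient for a single algorithm to meet a given family of exponential-moment bounds, each against its own polytope of opponent strategies. We also find the optimal exponent for the probability of a given linear loss. RWYW can miss it by an arbitrarily large factor, but attains it after a modification that almost surely affects only finitely many rounds. One algorithm can be optimal at all loss levels up to a given one exactly when an explicit function is convex on a corresponding interval. This holds at small levels in every game and fails at large levels in Kuhn Poker. Finally, against a given fully mixed stationary opponent, we compute exactly what asymptotic safety costs an agent with exponential utility. The cost can be nearly the whole gain from exploitation.

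**Keywords:** Safety, Exploitation, Repeated Games, Large Deviations

## 1 Introduction

An agent that leaves equilibrium to exploit an opponent can lose because it is exploited in return, or because it is unlucky. Safety in expectation [10] controls only the first risk. A recent paper [2] proposes *asymptotic safety*, which concerns the payoffs actually received, and proves that RWYW has this property. It closes by suggesting that tools such as Azuma's inequality might give other measures of asymptotic performance.

Azuma's inequality does show that RWYW falls $xT$ below the game value in $T$ rounds with exponentially small probability. It does not give the best possible exponent, or say what must be given up to reach it. This paper answers both questions, with lower bounds that apply to every algorithm.

We express safety and exploitation in the same form, as bounds on an exponential moment of the shortfall against some class of opponents. Theorem 4.1 characterizes the families of such bounds that one algorithm can meet. Hölder's inequality is the only obstruction, even when the opponent adapts and its private information is never revealed.

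Theorem 4.2 gives the optimal safety exponent at each loss level. It also decides when one algorithm attains these exponents at all levels up to a given one. The optimal defense generally uses strategies that are not equilibria, and it can be combined with RWYW without changing RWYW's long-run payoff against any stationary opponent.

Theorem 4.4 shows that asymptotic safety, although weak, is not free. Against a given fully mixed stationary opponent, it limits how reliably the agent can win, and we find the exact limit.

## 2 Related Work

McCracken and Bowling [15] and Ganzfried and Sandholm [10] developed exploitation under a safety budget. The closest work to ours is [2], which gives an almost-sure $O(\sqrt{T\log\log T})$ bound on the shortfall of RWYW. Müller et al. [17] obtain constant expected shortfall together with $\tilde O(\sqrt T)$ regret when the equilibrium has full support. Bernasconi-de-Luca et al. [5] and Li and Huang [14] constrain the expected payoff of each deployed strategy. These works do not determine optimal exponents for realized losses or gains.

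Exponential criteria are standard in risk-sensitive control [12], and Merhav [16] studies strategies that minimize exponential moments. Shimkin [19] treats large deviations of i.i.d. processes with a single controller. Anselmi and Gaujal [3] study score-dependent play against a fixed opponent. Our formula for a *single* loss level is the one suggested by Cramér's theorem [7] and Hopf's formulas for Hamilton–Jacobi equations [4]. The main new content lies in the results on meeting several requirements at once.

The proof of Theorem 4.1 borrows two ideas. Balancing objectives with a no-regret algorithm comes from approachability [1, 6, 13]. Obtaining a test from the first-order conditions of a Hellinger-type maximization comes from robust hypothesis testing [11]. Our condition is a weighted Hellinger transform. Such transforms also appear in the comparison of fixed statistical experiments [9] and in betting on several lotteries [8]. Here the agent controls what it observes, and an adversary controls the source.

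## 3 Background

A finite two-player zero-sum extensive-form game with perfect recall and value $v$ is played repeatedly. After each round the agent receives a *view* $y\in Y$. A view is a cell of a partition of the leaves, and it determines the agent's own information sets, actions and payoff. It may or may not reveal the opponent's private information.

For a mixed strategy $\pi$ of the agent, let $\pi(y)$ be the probability that it prescribes all the agent's moves in $y$. For an opponent strategy $\sigma$, let $\sigma(y)$ be the sum, over the leaves in $y$, of the probability that $\sigma$ and chance prescribe their moves to that leaf. Then $y$ occurs with probability $\pi(y)\sigma(y)$.

We identify strategies with these vectors, which form polytopes $\Pi$ and $\Sigma$. After deleting chance moves of probability zero, the uniformly random opponent $\sigma^\circ$ has $\sigma^\circ(y)>0$ for all $y$. Operations on vectors are pointwise, and $\langle\pi,f\rangle=\sum_y\pi(y)f(y)$.

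An *algorithm* chooses $\pi_t\in\Pi$ from its past views. By Kuhn's theorem this also covers algorithms with private randomness. The opponent chooses $\sigma_t\in\Sigma$ and may use everything that happened in earlier rounds. It is *stationary* if $\sigma_t$ is constant.

### 3.1 Safety

Let $\ell(y)$ be $v$ minus the agent's payoff, with $|\ell|\le\Delta$. The *shortfall* after $T$ rounds is $L_T=\sum_{t\le T}\ell(y_t)$. An algorithm is *asymptotically safe* [2] if $\limsup_T L_T/T\le0$ almost surely against every opponent.

### 3.2 Risk What You've Won

RWYW [10] keeps the budget $k=-L_{t-1}$ and responds to an opponent model using a strategy of exploitability at most $\max(k,0)$. We use only the fact that it plays an exact equilibrium strategy whenever $L_{t-1}\ge0$. Our statements about it therefore hold for every opponent model.

## 4 Exponential Safety

The *safety exponent* of an algorithm at level $x>0$ is
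$$J(x)=\liminf_{T\to\infty}-\frac1T\log\sup\Pr(L_T\ge xT),$$
where the supremum is over opponents. We set $J(0)=0$.

A *guarantee* is a triple $(Q,\theta,c)$ consisting of a nonempty polytope $Q\subseteq\Sigma$, a number $\theta\ge0$ and a real number $c$. An algorithm *meets* it if
$$\limsup_{T\to\infty}\frac1T\log\sup\mathbf E\,e^{\theta L_T}\le c,$$
where the supremum is over opponents that always choose $\sigma_t\in Q$.

When $Q=\Sigma$ this is a safety requirement, and Markov's inequality gives $J(x)\ge\theta x-c$. When $Q=\{\sigma\}$ and $c<0$ it is an exploitation requirement: the agent must win at a linear rate against $\sigma$, except with exponentially small probability.

Define
$$H(\theta)=\log\min_{\pi\in\Pi}\max_{\sigma\in\Sigma}\langle\pi,\sigma e^{\theta\ell}\rangle,\qquad I(x)=\sup_{\theta\ge0}\,[\theta x-H(\theta)].$$
Thus $e^{H(\theta)}$ is the value of the same game tree with losses $e^{\theta\ell}$ at the leaves. The function $H$ is continuous, but it need not be convex. Jensen's inequality and Hoeffding's lemma show that $H(\theta)/\theta$ is nondecreasing and that $0\le H(\theta)\le\theta^2\Delta^2/2$.

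Let $\bar x$ be the minimum, over pure strategies, of the largest one-round shortfall that the strategy allows. Levels above $\bar x$ can be avoided with certainty, so we study levels in $(0,\bar x)$. Playing $\sigma^\circ$ shows that
$$H(\theta)\ge\theta\bar x+\log\min_y\sigma^\circ(y).$$
Hence $I$ is finite, convex and continuous on $[0,\bar x)$, with $I(0)=0$. For $x\in(0,\bar x)$ the supremum defining $I(x)$ is positive and attained. We write $\theta_x$ for its smallest maximizer.

### 4.1 Large losses under RWYW

Suppose each player picks one of two doors. The agent loses $a\ge1$ if both pick the first, loses $1$ if both pick the second, and otherwise loses nothing. Its unique equilibrium strategy picks the first door with probability $1/(a+1)$ and has expected loss $\mu=a/(a+1)$.

Let the opponent always pick the first door. Under equilibrium play the shortfalls are i.i.d., with mean zero and variance $a\mu^2$. Any sequence with positive sum has a cyclic shift whose partial sums are all positive, and along that shift RWYW never leaves equilibrium. So RWYW suffers $L_T\ge xT$ with at least $1/T$ times the i.i.d. probability. By Cramér's theorem [7], its exponent satisfies
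$$J(x)\le(1+o(1))\frac{x^2}{2a\mu^2}\qquad(x\downarrow0).$$

On the other hand, equalizing the opponent's two options in the exponentiated game gives
$$e^{H(\theta)+\mu\theta}=1+\Big(\frac1{e^{a\theta}-1}+\frac1{e^\theta-1}\Big)^{-1}=1+\mu\theta+\mu^2\theta^2+O(\theta^3).$$
Thus $H(\theta)=\mu^2\theta^2/2+O(\theta^3)$, and $I(x)\ge(1-o(1))x^2/(2\mu^2)$. We show below that $I(x)$ is attainable. RWYW therefore misses the best exponent by a factor of at least $a-o(1)$, where $a$ is arbitrary.

### 4.2 Compatible Guarantees

Guarantees against different opponents compete because one sequence of views could have come from any of those opponents. A geometric mean of their strategies measures this overlap. Our main result says that it is enough to respond well to each such geometric mean for a single round.

**Theorem 4.1.** *A family of guarantees, finite or infinite, can be met by one algorithm if and only if the following holds. For every finite subfamily $(Q_i,\theta_i,c_i)$, all weights $\lambda_i>0$ summing to one, and all $\sigma_i\in Q_i$,*
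$$\min_{\pi\in\Pi}\Big\langle\pi,\ \prod_i\big(\sigma_i\,e^{\theta_i\ell-c_i}\big)^{\lambda_i}\Big\rangle\le1.\tag{1}$$

Necessity follows from Hölder's inequality. For sufficiency we replace the single budget of RWYW by one account for each guarantee. The accounts lend to one another after every view, and exponential weights keep every debt small on every path.

*Proof.* Represent a guarantee by the polytope $M=\{\sigma e^{\theta\ell-c}:\sigma\in Q\}$. For a fixed algorithm put $W_T(M)=\sup\mathbf E\,e^{\theta L_T-cT}$. This is the value at the empty history of the recursion
$$w(y_1,\dots,y_T)=1,\qquad w(h)=\max_{m\in M}\sum_y\pi_h(y)\,m(y)\,w(h,y),\tag{2}$$
where $\pi_h$ is the strategy played after the views $h$. The guarantee is met exactly when $W_T(M)\le e^{o(T)}$.

*Necessity.* Take $m_i\in M_i$, and put $r=\prod_im_i^{\lambda_i}$ and $V=\min_\pi\langle\pi,r\rangle$. Write $\xi=\prod_t\pi_t(y_t)$. Summing over the last view first, and then applying Hölder's inequality, gives
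$$V^T\le\sum_{y_1,\dots,y_T}\xi\prod_tr(y_t)\le\prod_i\Big(\sum_{y_1,\dots,y_T}\xi\prod_tm_i(y_t)\Big)^{\lambda_i}\le\prod_iW_T(M_i)^{\lambda_i}.$$
If all the guarantees are met, then $V\le1$.

*Sufficiency: one round.* Fix $N$ guarantees and $\varepsilon>0$. For $\eta>0$ let $M_i^\eta=M_i+\eta\sigma^\circ$. Given positive weights $\lambda$, consider
$$\Big\langle\pi,\prod_im_i^{\lambda_i}\Big\rangle,\qquad\pi\in\Pi,\quad m_i\in M_i^\eta.\tag{3}$$
This continuous function is linear in $\pi$ and jointly concave in the $m_i$. It therefore has a saddle point, with $\pi$ minimizing.

We claim that, for some $\eta>0$, the saddle value is at most $e^\varepsilon$ for every $\lambda$. Otherwise there are $\eta_n\to0$, weights $\lambda^n$ and vectors $m_i^n\in M_i^{\eta_n}$ for which (3) exceeds $e^\varepsilon$ at every $\pi$. Pass to a subsequence with $\lambda^n\to\lambda$ and $m_i^n\to m_i\in M_i$. Factors with $\lambda_i>0$ converge to $m_i^{\lambda_i}$, and the other factors have limit superior at most one. This contradicts (1) for the subfamily with $\lambda_i>0$.

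Fix such an $\eta$. For a saddle point $(\pi,m_1^*,\dots,m_N^*)$ put
$$r=\prod_i(m_i^*)^{\lambda_i},\qquad g_i=\log(m_i^*/r).$$
The coordinates of vectors in $M_i^\eta$ are bounded and bounded away from zero. Hence $|g_i|\le\Gamma$ for some $\Gamma>0$ independent of $\lambda$. By construction,
$$\sum_i\lambda_ig_i(y)=0\quad\text{for every }y.\tag{4}$$
The derivative of (3) as $m_i^*$ moves toward any $m\in M_i^\eta$ is nonpositive. That is, $\lambda_i\langle\pi,r(m/m_i^*-1)\rangle\le0$, so
$$\langle\pi,me^{-g_i}\rangle\le\langle\pi,r\rangle\le e^\varepsilon.\tag{5}$$
By monotonicity, (5) also holds for every $m\in M_i$.

*Sufficiency: finitely many guarantees.* Start with debts $D_i=0$, and let $\beta=2\varepsilon/\Gamma^2$. In each round take $\lambda_i\propto e^{\beta D_i}$, play the corresponding $\pi$, and add $g_i(y_t)$ to $D_i$.

By (4) and Hoeffding's lemma, $\sum_ie^{\beta D_i}$ grows by a factor of at most $e^{\beta^2\Gamma^2/2}$ per round. After $T$ rounds, on every path,
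$$D_i\le\varepsilon T+C,\qquad C=(\log N)/\beta.$$
By (5), $\exp(\theta_iL_t-c_it-D_i-\varepsilon t)$ is a supermartingale against every opponent confined to $Q_i$. Therefore
$$W_T(M_i)\le e^{2\varepsilon T+C}\quad\text{for all }T.\tag{6}$$

*Sufficiency: arbitrary families.* For a finite or countable family, play in stages. Stage $j$ restarts the procedure with the first $j$ guarantees, or all of them if there are fewer, and with $\varepsilon=1/j$. Let $C_j$ be its constant, and give it length $n_j\ge1+jC_{j+1}$.

Bound (6) holds conditionally on the earlier stages, so the bounds multiply. The terms $2\varepsilon$ average to zero over time. The constants also total $o(T)$, since $C_{j+1}\le n_j/j$. The stages before a guarantee is included contribute a constant factor. Thus every guarantee is met.

For an uncountable family, classify the polytopes $M$ by their number of vertices and the supports of those vertices. There are countably many classes. Within a class, the logarithms of the nonzero vertex coordinates form a point in Euclidean space, so the class has a countable dense subfamily. Choose an algorithm meeting all these subfamilies.

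Given any $M$ and $\delta>0$, some chosen $M'$ has the property that every $m\in M$ is at most $e^\delta m'$ for some $m'\in M'$. Then (2) gives $W_T(M)\le e^{\delta T}W_T(M')$. As $\delta$ is arbitrary, $M$ is met as well. □

### 4.3 Optimal Safety Exponents

Different loss levels call for different degrees of caution, and the agent does not know in advance which level it will have to defend. The next theorem says exactly when this uncertainty has a cost.

**Theorem 4.2.** *Let $0<x<\bar x$.*

*(a) The largest value of $J(x)$ over all algorithms is $I(x)$.*

*(b) Some algorithm has $J(s)=I(s)$ for all $s\in(0,x]$ if and only if $H$ is convex on $[0,\theta_x]$.*

*(c) In every game, the condition in (b) holds for all sufficiently small $x$.*

A large exponential moment does not by itself locate the level at which an algorithm fails. For the lower bounds we therefore use an opponent that watches the payoffs and aims at a particular level.

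**Lemma 4.3.** *For every algorithm and all $x,\Theta>0$,*
$$\inf_{0\le s\le x}\,[J(s)+\Theta(x-s)]\le\max_{0\le\theta\le\Theta}\,[\theta x-H(\theta)].$$

*Proof.* Call the right side $A$, fix $T$, and write $\ell_t=\ell(y_t)$. The opponent keeps a parameter $\vartheta_t\in[0,\Theta]$, starting at zero. In round $t$ it plays optimally in the game defining $H(\vartheta_t)$. It then lets $\vartheta_{t+1}$ be the projection of $\vartheta_t-(\ell_t-x)/\sqrt T$ onto $[0,\Theta]$.

Each factor $e^{\vartheta_t\ell_t-H(\vartheta_t)}$ has conditional mean at least one, and $\vartheta_tx-H(\vartheta_t)\le A$. Hence
$$1\le e^{AT}\,\mathbf E\exp\sum_t\vartheta_t(\ell_t-x).$$
The update is online gradient descent on the linear losses $\vartheta(\ell_t-x)$. On every path its regret against the best fixed $\vartheta$ is at most $(\Theta^2+(\Delta+x)^2)\sqrt T/2$ [20]. The best fixed $\vartheta$ has total loss $-\Theta(xT-L_T)^+$, so
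$$\mathbf E\,e^{-\Theta(xT-L_T)^+}\ge e^{-AT-O(\sqrt T)}.$$
With $s_j=jx/n$, the left side is at most
$$e^{-\Theta(x-s_1)T}+\sum_{j=1}^{n-1}\Pr(L_T\ge s_jT)\,e^{-\Theta(x-s_{j+1})T}.$$
Comparing exponents gives $\min_{0\le j<n}[J(s_j)+\Theta(x-s_j)]\le A+\Theta x/n$. Let $n\to\infty$. □

*Proof of Theorem 4.2.* (a) Repeating a strategy that attains $H(\theta_x)$ meets $(\Sigma,\theta_x,H(\theta_x))$, which gives $J(x)\ge I(x)$.

Conversely, apply the lemma at a level $x'\in(x,\bar x)$. Since $J$ is nonnegative and nondecreasing,
$$\min\{J(x),\Theta(x'-x)\}\le I(x').$$
Let $\Theta\to\infty$ and then $x'\downarrow x$.

(b) Suppose $H$ is convex on $[0,\theta_x]$, and consider the guarantees $(\Sigma,\theta,H(\theta))$ for $\theta$ in this interval. We have $\prod_i\sigma_i^{\lambda_i}\le\sum_i\lambda_i\sigma_i\in\Sigma$. The left side of (1) is therefore at most
$$\exp\Big(H\big(\textstyle\sum_i\lambda_i\theta_i\big)-\sum_i\lambda_iH(\theta_i)\Big)\le1.$$
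Theorem 4.1 gives an algorithm with $J(s)\ge\max_{\theta\le\theta_x}[\theta s-H(\theta)]$ for all $s>0$. For $s\le x$ this maximum is $I(s)$. Indeed, writing $\theta s-H(\theta)=[\theta x-H(\theta)]-\theta(x-s)$ shows that no $\theta>\theta_x$ does better than $\theta_x$.

Conversely, suppose $J=I$ on $[0,x]$, and take $\Theta\in(0,\theta_x]$. By the lemma and continuity, there are $s\in[0,x]$ and $\theta\in[0,\Theta]$ with
$$I(s)+\Theta(x-s)\le\theta x-H(\theta)\le I(s)+\theta(x-s)\le I(s)+\Theta(x-s).$$
All three inequalities must be equalities. If $s<x$, the last forces $\theta=\Theta$. If $s=x$, then $\theta$ is a maximizer for $I(x)$, so $\theta\ge\theta_x$ and again $\theta=\Theta$. In both cases $H(\Theta)=\Theta s-I(s)$.

The convex function $\theta\mapsto\max_{0\le s\le x}[\theta s-I(s)]$ never exceeds $H$. We have just shown that it equals $H$ on $(0,\theta_x]$, and both vanish at zero. So $H$ is convex on $[0,\theta_x]$.

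(c) Let $\theta^*$ be the largest zero of $H$, which is finite because $\bar x>0$. Monotonicity of $H(\theta)/\theta$ gives $H=0$ on $[0,\theta^*]$. Also $\theta_x\ge\theta^*$ and $H(\theta_x)/\theta_x\le x$, so $\theta_x\to\theta^*$ as $x\downarrow0$.

The value of a positive matrix game equals $\det K$ divided by the nonzero sum of the cofactors of $K$, for some square submatrix $K$ [18]. Thus at every $\theta$, the value $e^{H(\theta)}$ agrees with one of finitely many meromorphic functions. Distinct such functions agree only at isolated points. By continuity, $e^H$ agrees with a single one on a right neighborhood of $\theta^*$, and this function has no pole at $\theta^*$.

So $H$ has a convergent power series to the right of $\theta^*$, whose first nonzero coefficient is positive. If that is the linear coefficient, then $\theta_x=\theta^*$ for small $x$, and $H$ vanishes on $[0,\theta_x]$. Otherwise $H$ is convex on $[0,\theta^*+\delta]$ for some $\delta>0$, and this interval contains $\theta_x$ for small $x$. □

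### 4.4 The Price of Asymptotic Safety

Fix $\theta>0$ and a stationary opponent $\sigma$ with $\sigma(y)>0$ for all $y$. Every fully mixed opponent has this property. For an algorithm, let
$$R=\limsup_{T\to\infty}\frac1T\log\mathbf E_\sigma e^{\theta L_T}.$$
An agent with exponential utility and risk aversion $\theta$ values the match at $-R/\theta$ per round above the game value. Without a safety requirement, Theorem 4.1 shows that the least possible $R$ is
$$F=\log\min_\pi\langle\pi,\sigma e^{\theta\ell}\rangle.$$

Safety adds an obstacle. By chance, $\sigma$ may resemble another strategy $\tau$ for a long time, and a safe agent must then respond in a way that does not lose to $\tau$. Write
$$\mathrm{KL}_\pi(\tau)=\langle\pi,\tau\log(\tau/\sigma)\rangle$$
for the relative entropy between the two distributions of views, and define
$$S=\sup_{\tau\in\Sigma}\ \min_{\pi:\,\langle\pi,\tau\ell\rangle\le0}\ \big[\theta\langle\pi,\tau\ell\rangle-\mathrm{KL}_\pi(\tau)\big].$$

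**Theorem 4.4.** *For such $\sigma$ and $\theta$, the minimum of $R$ over asymptotically safe algorithms, which may depend on $\sigma$ and $\theta$, is $\max\{F,S\}$.*

The lower bound is a change of measure. For the upper bound we treat asymptotic safety as a limit of guarantees with vanishing risk aversion.

*Proof.* We already know that $R\ge F$. Fix a stationary opponent $\tau$, and let $\bar\pi_T=\mathbf E_\tau\frac1T\sum_t\pi_t$. Changing measure and applying Jensen's inequality gives
$$\frac1T\log\mathbf E_\sigma e^{\theta L_T}\ge\frac1T\log\mathbf E_\tau\Big[e^{\theta L_T}\prod_t\frac{\sigma(y_t)}{\tau(y_t)}\Big]\ge\theta\langle\bar\pi_T,\tau\ell\rangle-\mathrm{KL}_{\bar\pi_T}(\tau).$$
Asymptotic safety and Fatou's lemma give $\limsup_T\langle\bar\pi_T,\tau\ell\rangle\le0$. Every limit point of $\bar\pi_T$ is therefore feasible in the definition of $S$. As $\tau$ is arbitrary, $R\ge S$.

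Now put $c=\max\{F,S\}$ and fix $\varepsilon>0$. We claim that for some $\phi>0$ the two guarantees
$$(\{\sigma\},\theta,c+\varepsilon),\qquad(\Sigma,\phi,\varepsilon\phi)$$
satisfy the condition of Theorem 4.1. Otherwise there are $\phi_n\downarrow0$, $\alpha_n\in[0,1]$ and $\tau_n\in\Sigma$ such that, for every $\pi$,
$$\big\langle\pi,(\sigma e^{\theta\ell})^{\alpha_n}(\tau_ne^{\phi_n\ell})^{1-\alpha_n}\big\rangle>e^{\alpha_n(c+\varepsilon)+(1-\alpha_n)\varepsilon\phi_n}.\tag{7}$$
A factor with exponent zero is omitted. Pass to a subsequence with $\alpha_n\to\alpha$ and $\tau_n\to\tau$.

If $\alpha>0$, take $\pi$ attaining $F$. Hölder's inequality bounds the left side of (7) by $e^{\alpha_nF+\phi_n\Delta}$, which is a contradiction for large $n$.

If $\alpha=0$, take $\pi$ attaining the inner minimum in $S$ for $\tau$. Uniformly over bounded $w\ge0$,
$$w^{1-\alpha_n}=w-\alpha_nw\log w+O(\alpha_n^2).$$
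Using this with $w=\tau_n/\sigma$, the left side of (7) equals
$$1+\alpha_n\big[\theta\langle\pi,\tau\ell\rangle-\mathrm{KL}_\pi(\tau)\big]+\phi_n\langle\pi,\tau\ell\rangle+o(\alpha_n+\phi_n).$$
This is at most $1+\alpha_nc+o(\alpha_n+\phi_n)$. The right side of (7) is at least $1+\alpha_nc+\varepsilon(\alpha_n+(1-\alpha_n)\phi_n)$, which is again a contradiction. The claim follows.

Apply Theorem 4.1 with $\varepsilon=1/j$ and truncate at a sufficiently large horizon $n_j$. This gives a block of $n_j$ rounds whose shortfall $L$ satisfies
$$\mathbf E_\sigma e^{\theta L}\le e^{n_j(c+2/j)},\qquad\mathbf E\,L\le2n_j/j\ \text{ against every opponent}.$$
The second bound uses Jensen's inequality. Repeat block $j$, restarting it each time, until at least $n_{j+1}^3$ rounds have elapsed in total. Then move to block $j+1$.

The first bound multiplies across blocks, and an unfinished block has length $o(T)$. So $R\le c$. By the second bound, the conditional means of the block shortfalls sum to at most $o(T)$.

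Apart from finitely many blocks, a block starting at time $t$ has length at most $t^{1/3}$. Its conditional variance divided by $t^2$ is thus $O(t^{-4/3})$, which is summable. The martingale strong law shows that the centered block shortfalls sum to $o(T)$ almost surely. The algorithm is therefore asymptotically safe. □

## 5 Methodology

The algorithms constructed for Theorem 4.2 are defensive. They need not exploit anyone, and the one in part (a) need not be asymptotically safe. Both properties can be supplied by RWYW without losing any exponent.

### 5.1 Algorithm Overview

We run RWYW and a defensive algorithm as separate programs. Each sees only the rounds that it plays.

**Algorithm 1** RWYW with a Defender

```
b ← 0                      (shortfall in RWYW's own rounds)
for t = 1, 2, ... do
  if b ≤ t^(2/3) then
    RWYW plays the round and receives the view y
    b ← b + ℓ(y)
  else
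    the defender plays the round and receives the view y
  end if
end for
```

**Proposition 5.1.** *Algorithm 1 meets every guarantee $(\Sigma,\theta,c)$ that the defender meets. Against every opponent, the defender almost surely plays only finitely many rounds, and Algorithm 1 is asymptotically safe.*

*Proof.* RWYW contributes at most $T^{2/3}+\Delta$ to $L_T$. From the defender's side, RWYW's rounds are part of the opponent's randomization. Split according to the number $n$ of rounds that the defender has played, and let $W_n$ be its worst-case quantity from (2). Then
$$\mathbf E\,e^{\theta L_T}\le e^{\theta(T^{2/3}+\Delta)}\sum_{n=0}^Te^{cn}W_n\le e^{cT+o(T)}.$$
The last step uses $c\ge H(\theta)\ge0$, which follows from Theorem 4.1.

Every suspension of RWYW ends, because the threshold grows. Let $b_n$ be its shortfall after $n$ of its own rounds. If $b_n>n^{2/3}$, consider the last time its shortfall was nonpositive. Except for the next round, all subsequent rounds were played at equilibrium, and together they lost more than $n^{2/3}-\Delta$.

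The shortfall accumulated in equilibrium rounds is a supermartingale. Azuma's inequality and a union bound over starting times give
$$\Pr(b_n>n^{2/3})\le ne^{-\Omega(n^{1/3})}.$$
By Borel–Cantelli this happens finitely often. There are thus finitely many suspensions, and $\limsup_T L_T/T\le0$ almost surely. □

Against a stationary opponent, RWYW's rounds have the same law as an uninterrupted run. Algorithm 1 therefore keeps RWYW's long-run payoff while attaining the exponents of Theorem 4.2.

### 5.2 Computing the Defender

For one level $x$, the defender is a fixed strategy. It is an equilibrium of the original tree with leaf losses $e^{\theta_x\ell}$. Given $\theta_x$, finding it takes one additional game solution before play begins. The defender for a range of levels is more expensive, since it solves the convex–concave problem (3) in every round.

## 6 Examples

We now show that the obstacles in Theorems 4.2(b) and 4.4 both occur.

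### 6.1 Kuhn Poker

Let the agent move first, as in the experiments of [2]. Then $v=-1/18$ and $\bar x=17/18$. Put $z=e^\theta$, and let $z_0\approx1.839$ be the real root of $z^3=z^2+z+1$. Define
$$p=\min\Big\{1,\frac{z^3}{z^2+z+1}\Big\},\qquad q=\begin{cases}\dfrac{z^2+z-1}{z^2+z+1}&z\le z_0,\\[4pt]0&z>z_0.\end{cases}$$
Note that $p\ge1/3$. We claim that the following strategies form an equilibrium when the agent minimizes $\mathbf E\,z^{-\text{payoff}}$.

- The agent always checks. Facing a bet, it folds the Jack, calls with the King, and calls with the Queen with probability $q$.
- The opponent bets and calls with the King. With the Queen it checks, and calls a bet with probability $p$. With the Jack it folds to a bet, and bluffs after a check with probability $p$.

To verify this, sum costs over the other player's two possible cards.

- **Agent's Jack.** Checking and folding costs $2z$. Betting costs $(1+p)z^2+(1-p)/z\ge\frac43z^2+\frac23z^{-1}\ge2z$.
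- **Agent's King.** Betting, or checking and calling, costs $pz^{-2}+(2-p)/z$.
- **Agent's Queen.** Checking and folding costs $(1+p)z+(1-p)/z$. Calling instead adds $z^2-z-p(z-z^{-2})$, which is zero for $z\le z_0$ and positive otherwise. Betting is no better than checking and calling.
- **Opponent's Jack.** Bluffing raises the cost by $z-2/z+z^{-2}-q(z-z^{-2})$, which is zero for $z\le z_0$ and positive otherwise.

The remaining choices are immediate. Adding the agent's three costs gives $H(\theta)=\log V(z)-\theta/18$, where
$$V(z)=\frac{z+z^{-1}}2+\frac p6\,(z-2z^{-1}+z^{-2}).$$
The derivative of $H$ jumps downward at $\log z_0$, where $p$ stops increasing.

It remains to check that this point matters at levels below $\bar x$. We have $\theta\bar x-H(\theta)=-\log(V(z)/z)$. For $1\le z\le z_0$, the bounds $p\ge1/3$ and $z^2<7/2$ give
$$\frac{V(z)}z\ge\frac59+\frac7{18z^2}>\frac23.$$
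Meanwhile $V(z)/z\to2/3$ as $z\to\infty$. So at level $\bar x$, some $\theta>\log z_0$ does strictly better than all of $[0,\log z_0]$. By continuity, $\theta_x>\log z_0$ for every $x<\bar x$ close enough to $\bar x$.

Theorem 4.2(b) now shows that **no algorithm for the first player in Kuhn Poker has the optimal safety exponent at every level in $(0,\bar x)$.**

### 6.2 When Asymptotic Safety Is Costly

Suppose first that the view reveals the opponent's pure strategy, as in a normal-form game with observed actions. Then $\mathrm{KL}_\pi(\tau)$ does not depend on $\pi$. The constraint in $S$ can be dropped, since a best response to $\tau$ satisfies it. Substituting the strategy that attains $F$ and applying Jensen's inequality gives $S\le F$. In this case asymptotic safety costs nothing.

Unobserved counterfactual moves change the answer. Let the agent either pass or challenge. After a pass, the opponent either settles for payoff zero or blunders and pays $1$. After a challenge, it either folds and pays $1$, or fights and wins $1$. The value is zero.

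Let $\sigma$ blunder with probability $\gamma\in(0,1)$ and fight with the same probability. Always challenging gives
$$F\le\log\big(\gamma e^\theta+(1-\gamma)e^{-\theta}\big).$$
Now let $\tau$ never blunder and always fight. Passing is the only strategy that does not lose to $\tau$, so
$$S\ge\log(1-\gamma).$$

For $\theta=1$ and $\gamma=0.01$, the match is worth more than $0.93$ per round to an unconstrained agent. It is worth less than $0.011$ per round to **every** asymptotically safe agent, even one designed for $\sigma$. As $\gamma\to0$, the best values tend to $1$ and $0$ respectively. In this game, the gifts that the opponent makes against equilibrium play still limit how reliably it can be exploited.

## 7 Conclusion

We characterized the exponential-moment guarantees of safety and exploitation that a single algorithm can provide. RWYW can be given the optimal safety exponent at any one level below $\bar x$, or at all sufficiently small levels together, without changing its long-run payoff against stationary opponents. Two obstacles apply to every algorithm. Optimal protection at different loss levels can be incompatible, and asymptotic safety can sharply reduce the risk-adjusted gain from exploitation.

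These results assume a known game and exact solutions, and we have not optimized the subexponential factors. Theorem 4.1 concerns exponential moments, so it does not characterize arbitrary collections of tail-probability bounds. The algorithm attaining Theorem 4.4 is tailored to one opponent and one risk parameter.

When $H$ is not convex, it remains open to describe all undominated functions $J$. It would also be useful to know how much of the improvement survives when the saddle points in (3) are approximated by sampling.
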